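# Enlarging the Region of Attraction with a Bank of High-Gain Observers: A Semiglobal Construction, Lower Bounds, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies controllers based on multiple high-gain observers (MHGO), in which observers with a common gain $1/\epsilon$ are blended by recursive least squares with adaptation gain $\gamma$. Esfandiari and Shakarami conjectured that this structure has a larger region of attraction than a single observer. For plants $x_1^{(n)}=\phi(x)+u$ and model-free observers with real poles, we show that the answer depends on $\phi$.

If $\phi$ is bounded linearly near the origin, and elsewhere by any given function of $|x_n|$, then one static feedback and one fixed $\epsilon$ stabilize every compact set once $\gamma$ and the saturation level are large. For $\phi=x_n^3$, a single observer reaches only radius $O(\epsilon^{-1/2})$ under any static feedback. For growth $|x_n|^p$ with $p$ sufficiently large, the bank tolerates noise of order $R^{n-(n-1)p}$ at large radius $R$, which is the best order for any causal controller. If the input is also fed to the observers, this holds for every $p>n/(n-1)$.

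In the other direction, for $\phi=\|x\|^2x_n$ and fixed $\epsilon$, every static feedback needs an effective adaptation gain exponential in $R^2$. A second-order example shows that the conjectured inclusion can fail on a set of infinite area.

## I. Introduction

A controller designed with full state information usually loses part of its region of attraction when the state is replaced by an estimate. High-gain observers (HGOs) are the standard remedy. With a globally bounded control law, any compact subset of the state feedback region is recovered by taking the observer parameter $\epsilon$ small enough [1], [2]. The cost is a steady noise gain of order $\epsilon^{1-n}$, which grows with the set to be recovered. Switched gains [3], nonlinear gains [4], low-power structures [5], and supervised observers with different gains [6] have been proposed to reduce this cost.

A different approach builds on the multiple-model idea of [7]. In [8] and [9], several copies of one HGO start from different points, and their estimates are combined with weights given by recursive least squares (RLS). Esfandiari and Shakarami [9] analyze this MHGO in closed loop under measurement noise. Their theorem still requires $\epsilon$ to be small in terms of the set of initial states. On the basis of simulations, they claim that the MHGO has a larger region of attraction than the conventional HGO, and they leave the proof open. We know of no later proof or counterexample.

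The question lies outside the usual singular perturbation analysis. A switched observer can hold a large gain for as long as the controller needs. The RLS law cannot: however large $\gamma$ is, the estimate at time $t\le\epsilon$ lags by a fixed fraction of $t$. A plant with finite escape time must therefore be controlled on the same time scale as it is observed. We deal with this by proving that, as $\gamma\to\infty$, the estimate of the last state becomes an average of its past values with positive weights.

The contributions are as follows.

- For nonlinearities that are bounded in $x_1,\dots,x_{n-1}$ and have any prescribed growth in $x_n$, the MHGO is semiglobally stabilizing at a fixed $\epsilon$. The ultimate noise gain is independent of the set of initial states (Theorem 1). On a cubic plant of this class, a single model-free HGO has a bounded radius, uniformly over all static feedbacks (Theorem 3(a)).
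- For power growth with a sufficiently large exponent, the admissible noise has the best order possible for any causal controller. Feeding the input to the observers extends this to all exponents above $n/(n-1)$ (Theorem 2).
- On another cubic plant, the bank improves the radius of static feedback by at most a factor $O(\sqrt{\ln(1/\epsilon)})$, unless its effective adaptation gain exceeds $e^{1/\epsilon}$ (Theorem 3(b),(c)).
- As a general set inclusion, the claim of [9] is false (Theorem 4).

Several tools are borrowed. The impossibility part of Theorem 2 is a quantitative form of the argument of Mazenc, Praly and Dayawansa [10]. The slow part of our feedback is Teel's nested saturation [11]. Positive averaging kernels are known for polynomial differentiators [12]; the proof for the MHGO uses Budan–Fourier sign counting [13]. The entropy argument behind Theorem 3 is modeled on those used in data-rate theorems [14].

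Section II formulates the problem, and Section III derives the required properties of the observer. Section IV contains the semiglobal construction and its optimality. Section V compares the bank with a single observer, and Section VI concludes.

## II. System Description and Problem Formulation

For $n\ge2$, consider

$$\dot x=Ax+B\big(\phi(x)+u\big),\qquad y=Cx+\nu(t).\tag{1}$$

Here $(A,B,C)$ is a chain of $n$ integrators, so that $\dot x_i=x_{i+1}$ for $i<n$ and $Cx=x_1$. The noise is measurable with $|\nu|\le\bar\nu$. The function $\phi$ and all static feedbacks are locally Lipschitz. We write $w=\dot x_n$, and $\tilde x=x-\hat x$ for the error of an estimate $\hat x$.

Given a nondecreasing function $\rho:[0,\infty)\to[1,\infty)$, let $\mathcal F_\rho$ be the set of all $\phi$ with

$$|\phi(x)|\le\min\{1,\|x\|\}\,\rho(|x_n|).\tag{2}$$

In Section IV, the designer knows $\rho$ but not $\phi$.

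An observer-based loop **covers radius $R$** if, for $\nu=0$, every solution with $\|x(0)\|\le R$ and $\|\hat x(0)\|\le R$ exists for all $t\ge0$ and satisfies $x(t)\to0$. The problem is to determine how much the bank can increase this radius at a given $\epsilon$, and how much noise it then tolerates.

The letter $c$ denotes positive constants that may change from line to line. They depend only on $n$, the observer polynomial, and $\rho$ or $p$ where relevant. Constants $c_\epsilon$ may also depend on $\epsilon$. We write $\|z\|_a=\limsup_{t\to\infty}\|z(t)\|$, and $\operatorname{sat}_M$ for saturation to $[-M,M]$.

## III. Observation Structure

### A. High-gain Observer

Let $\chi(s)=s^n+\kappa_1s^{n-1}+\dots+\kappa_n$ have real negative roots. The MHGO simulations of [9] use $\chi=(s+1)^2$. For $\epsilon\in(0,1]$, set $H=[\kappa_1/\epsilon\ \cdots\ \kappa_n/\epsilon^n]^T$ and $F=A-HC$. Throughout, the single HGO is the model-free observer

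$$\dot{\hat x}=F\hat x+Hy,\tag{3}$$

which is one member of the bank below.

With $D=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$, the matrix $\epsilon DFD^{-1}$ is Hurwitz and independent of $\epsilon$. Hence there is $c_1>0$ such that, for $t\ge0$,

$$\|e^{Ft}\|\le c\,\epsilon^{1-n}e^{-2c_1t/\epsilon},\qquad \|e^{Ft}B\|\le c\,e^{-2c_1t/\epsilon}.\tag{4}$$

### B. Multiple High-gain Observers

The MHGO of [9] can be written as

$$\dot{\hat x}^i=F\hat x^i+Hy\quad(i=1,\dots,N),\qquad \hat x=\hat x^N-E\beta,\tag{5}$$

$$\dot\beta=-PE^TC^T(y-C\hat x),\qquad \dot P=-PE^TC^TCEP,\qquad P(0)=\gamma I.\tag{6}$$

The $i$th column of $E$ is $\hat x^N-\hat x^i$, and $\beta\in\mathbb R^{N-1}$ contains the first $N-1$ weights.

We assume that $E(0)$ has rank $n$. The **effective adaptation gains** $\underline\gamma$ and $\bar\gamma$ are the smallest and largest eigenvalues of $\Pi=\gamma E(0)E(0)^T$. For a given bank, both are proportional to $\gamma$. The initial estimate $\hat x(0)$ is varied through $\beta(0)$.

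Let $W(t)=\int_0^te^{F^Ts}C^TCe^{Fs}ds$. Since $E=e^{Ft}E(0)$, the matrix $Q=E(0)PE(0)^T$ solves $\dot Q=-Q\dot WQ$. Thus $Q=(\Pi^{-1}+W)^{-1}$ and

$$\dot{\hat x}=F\hat x+Hy+e^{Ft}Qe^{F^Tt}C^T(y-C\hat x).\tag{7}$$

**Lemma 1.** There is $c_0\ge1$, depending only on $\chi$, such that for $t>0$

$$\tilde x(t)=\int_0^tG(t,s)w(s)\,ds+r(t),\tag{8}$$

where

$$\|G(t,s)\|\le c_0(s/t)^ne^{-c_1(t-s)/\epsilon},\tag{9}$$

$$\|r(t)\|\le\frac{c_0\bar\nu}{\min\{t,\epsilon\}^{n-1}}+\frac{c_\epsilon}{\underline\gamma\,t^{4n-2}}\Big(\|\hat x(0)\|+\sup_{[0,t]}|y|\Big).\tag{10}$$

The last component $k=B^TG$ also satisfies

$$|1-k(t,s)|\le c_0\Big(\frac{t-s}{\min\{t,\epsilon\}}\Big)^n.\tag{11}$$

*Proof:* Write $\hat x=\xi+e^{Ft}q$, where $\dot\xi=F\xi+Hy$ and $\xi(0)=0$. By (7), the derivative of $(\Pi^{-1}+W)q$ is $e^{F^Tt}C^T(y-C\xi)$. Therefore

$$q-q_\infty=Q\,\Pi^{-1}\big(\hat x(0)-q_\infty\big),\qquad q_\infty=W^{-1}\int_0^te^{F^Ts}C^T(y-C\xi)\,ds.$$

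We first estimate $W$ for fixed $\epsilon$. Let $\mathcal O$ be the observability matrix of $(F,C)$ and let $\Delta=\operatorname{diag}(1,t,\dots,t^{n-1})$. Uniformly for $0\le\tau\le t\le1$,

$$Ce^{F\tau}\mathcal O^{-1}\Delta^{-1}=\Big[1,\ \tfrac{\tau}{t},\ \dots,\ \tfrac{(\tau/t)^{n-1}}{(n-1)!}\Big]+O(t).$$

It follows that $W=t\,\mathcal O^T\Delta(\mathcal H+O(t))\Delta\mathcal O$ for a constant matrix $\mathcal H>0$. Define $\mathcal N(t,\tau)=e^{Ft}W(t)^{-1}e^{F^T\tau}C^T$. Since $W$ is increasing, for all $0\le\tau\le t$ we obtain

$$\|W(t)^{-1}\|\le c_\epsilon\min\{t,1\}^{1-2n},\qquad \|\mathcal N(t,\tau)\|\le c_\epsilon\min\{t,1\}^{-n}e^{-2c_1t}.$$

Together with $\|Q\|\le\|W^{-1}\|$ and (4), this bounds $e^{Ft}(q-q_\infty)$ by the second term of (10).

Next, $x-\xi=e^{Ft}x(0)+\zeta$, where $\zeta(t)=\int_0^te^{F(t-s)}(Bw-H\nu)\,ds$. Because $\int_0^t\mathcal N(t,\tau)Ce^{F\tau}d\tau=e^{Ft}$, the initial state cancels:

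$$x-\xi-e^{Ft}q_\infty=\zeta(t)-\int_0^t\mathcal N(t,\tau)\big(C\zeta(\tau)+\nu(\tau)\big)d\tau .$$

With $h(\tau)=Ce^{F\tau}B$, the kernel multiplying $w$ is

$$G(t,s)=e^{F(t-s)}B-\int_s^t\mathcal N(t,\tau)h(\tau-s)\,d\tau=\int_0^s\mathcal N(t,\tau)h(\tau-s)\,d\tau.\tag{12}$$

Now take $\epsilon=1$. The terms containing $\nu$ are at most $c\bar\nu\min\{t,1\}^{1-n}$. Also, $|h(\tau)|\le c|\tau|^{n-1}$ for $\tau\ge-1$, and $h$ is integrable on $[0,\infty)$.

For $s\le1$, the second form in (12) gives (9). For $s\ge1$, the first form gives $\|G\|\le ce^{-2c_1(t-s)}$, and (9) follows from $t/s\le1+t-s$. The first form also gives (11), since $B^Te^{F\tau}B=1-\kappa_n\int_0^\tau h$.

For general $\epsilon$, use the state $Dx$ and the time $t/\epsilon$. The kernel becomes $\epsilon^{n-1}D^{-1}G_{\epsilon=1}(t/\epsilon,s/\epsilon)$, and the noise bound becomes $c\bar\nu\epsilon^{1-n}\min\{t/\epsilon,1\}^{1-n}$. These are the stated bounds. ∎

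The next lemma is the step that uses the real roots of $\chi$.

**Lemma 2.** For each $t>0$, the function $k(t,\cdot)$ increases from $0$ to $1$ on $[0,t]$. Consequently,

$$\hat x_n(t)=\int_0^tx_n(s)\,\partial_sk(t,s)\,ds-r_n(t),\tag{13}$$

and $\partial_sk(t,\cdot)$ is a probability density.

*Proof:* By scaling, take $\epsilon=1$. Fix $t$, and write $k(s)=k(t,s)$ and $\partial=d/ds$. By (12), $k(s)=B^Te^{Ft}W(t)^{-1}W(s)e^{-Fs}B$. Moreover,

$$W(s)e^{-Fs}=W(\infty)e^{-Fs}-e^{F^Ts}W(\infty).$$

Hence $\mathcal Lk=0$ for $\mathcal L=\chi(\partial)\chi(-\partial)$. By (9) and (11), $k=O(s^n)$ at $0$ and $k=1+O((t-s)^n)$ at $t$.

We claim that a function $j$ is positive on $(0,t)$ whenever $\mathcal Lj$ is a nonnegative constant, $j=1+O(s^n)$ at $0$, and $j=O((t-s)^n)$ at $t$.

Write $\chi(s)=\prod_i(s+\lambda_i)$ with $\lambda_i>0$. Starting from $j_0=j$, obtain $j_1,\dots,j_{2n}$ by applying in turn the factors $\partial+\lambda_i$ and then the factors $\partial-\lambda_i$. Thus $j_{2n}=(-1)^n\mathcal Lj$. Let $j_m$ be the last of these functions that is not identically zero. It is a constant or an exponential, so it has no zeros.

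Let $\mathcal V(s)$ count the sign changes in $(j_0(s),\dots,j_m(s))$. Near a zero $s_0$ of $j_{i-1}$, the product $j_{i-1}j_i$ has the sign of $s-s_0$. Thus, as $s$ passes $s_0$, a maximal block of $l$ vanishing entries loses $l$ sign changes and gains at most one, with the entry preceding it. So $\mathcal V$ is nonincreasing, and it drops at every zero of $j_0$.

The functions $j_0,\dots,j_{n-1}$ vanish at $t$, so $m\ge n$ and $\mathcal V(t-)\ge n$. They are positive at $0$, so $\mathcal V(0+)\le m-n+1$. This is at most $n$ unless $m=2n$. In that case $j_0j_{2n}$ has sign $(-1)^n$ near $0$, so $\mathcal V(0+)$ has the parity of $n$ and is again at most $n$. Hence $j$ has no zero in $(0,t)$, which proves the claim.

Applying the claim to $k(t-s)$ and to $1-k(s)$ gives $0<k<1$ on $(0,t)$. In particular, $k'$ is positive just inside both endpoints, so it has an even number of interior zeros, counted with multiplicity.

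On the other hand, $k'$ is a nonzero solution of an equation of order $2n$ with real characteristic roots. By Rolle's theorem it has at most $2n-1$ real zeros, and the endpoints account for at least $2n-2$. Thus $k'>0$ on $(0,t)$. Integrating (8) by parts gives (13). ∎

## IV. Region of Attraction of MHGO in Feedback Control

The feedback will have the form

$$g(x)=-\psi(x_n)-K\sigma(x).$$

The term $\psi$ keeps $|x_n|$ below a decreasing envelope during the RLS transient. The bounded term $\sigma$ then brings the remaining states to the origin.

### A. Construction of the Controller

Following [11], put $m=n-1$ and $\mu_i=4^{i-m}$, and define

$$z_i=\sum_{j=0}^{m-i}\binom{m-i}{j}x_{i+j},\qquad \sigma_0=0,\qquad \sigma_i=\operatorname{sat}_{\mu_i}(z_i+\sigma_{i-1}).$$

Let $\sigma=\sigma_m$ and $d=x_n+\sigma$. Then $|\sigma|\le1$ and $\dot z_i=z_{i+1}+\dots+z_m+x_n$.

**Lemma 3.** There are constants $c_2\ge\rho(3)$ and $c_3\ge1$ with the following properties.

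(i) The function $d(x)$ is $c_2$-Lipschitz. For $\phi\in\mathcal F_\rho$, one has $|\phi|+|\dot\sigma|\le c_2\min\{1,\|x\|\}$ at almost every time when $|x_n|\le3$.

(ii) If $\|d\|_a<4^{1-n}$, then $\|x\|_a\le c_3\|d\|_a$.

*Proof:* The term $\dot z_i$ contributes to $\dot\sigma$ only when saturations $i,\dots,m$ are inactive. In that case $|z_j|\le2$ for all $j\ge i$. Together with (2), this gives (i).

For (ii), eventually $|d|\le\mu_0$. Suppose that saturations $i+1,\dots,m$ are eventually inactive. Then $\dot z_i=-\sigma_i+d$. Whenever $|z_i|\ge3\mu_{i-1}$, the quantity $|z_i|$ decreases at a rate of at least $\mu_{i-1}$. So eventually $|z_i+\sigma_{i-1}|\le\mu_i$.

By downward induction, the dynamics eventually become $\dot z_i=-(z_1+\dots+z_i)+d$. This is a Hurwitz linear system with input $d$, and $x_n=d-\sum_iz_i$. ∎

Fix the constants

$$K=4^nc_2c_3,\quad \eta=\frac1{8c_0},\quad \theta_1=e^{-2(c_0+1)},\quad \Lambda=\frac{16}{\theta_1}+2,\quad \theta_2=\frac\eta\Lambda,$$

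$$\frac1{\alpha_0}=2\Big(\Lambda\ln\frac1{\theta_2}+c_0\Lambda+1\Big).$$

For $0<\alpha\le\alpha_0$, we have $2\Lambda\alpha<1$ and $\theta_1^\alpha\ge\theta_2^\alpha\ge1/2$. Note that $\alpha_0$ depends only on $\chi$.

**Lemma 4.** For each $\alpha\in(0,\alpha_0]$, there are $t_1>0$ and a positive, locally Lipschitz function $\ell$ on $(0,2t_1]$ such that the functions

$$a(t)=\frac{\ell(t)}t,\qquad U(t)=3+\int_t^{t_1}a(s)\,ds$$

satisfy:

- (E1) $\ell\le\alpha U$, and $U(0+)=\infty$;
- (E2) $(s/t)^\alpha\le\ell(s)/\ell(t)\le(t/s)^\alpha$ for $s\le t$;
- (E3) $\rho(U)+K\le\eta a$ on $(0,t_1]$.

*Proof:* Choose times $t_j$, $j\ge1$, with $t_{j+1}\le t_j/2$ and $\eta\alpha/t_j\ge\rho(2j+3)+K$. Set

$$\ell(t)=\alpha\max_j\,\min\{t/t_j,\ t_j/t\}^\alpha.$$

Then (E2) holds, so $a$ is decreasing. The integral of $a$ over $[t_{j+1},t_j]$ lies between $2(1-2^{-\alpha/2})$ and $2$. Hence $U(0+)=\infty$. On that interval, $U\le2j+3$ and $a\ge\alpha/t_j$, which gives (E3). Finally, $\ell\le\alpha$ and $U\ge1$, which completes (E1). ∎

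By (E1), $U(2t_1)\ge3\cdot2^{-\alpha}>2$. Define the odd function $\psi$ by

$$\psi(s)=Ks\ \ (0\le s\le2),\qquad \psi(U(t))=8a(t)\ \ (0<t\le2t_1),$$

with affine interpolation in between. It is locally Lipschitz. It is increasing because $8a(2t_1)\ge2a(t_1)>2K$.

Three consequences of (E2) and (E3) will be used. They hold for $0<t\le t_1$.

*Fact 1:* For $s\le t$, $(s/t)^na(s)\le a(t)$. Hence $k(t,s)a(s)\le c_0a(t)$.

*Fact 2:* If $|\hat x_n|\le U(t)+(c_0+1)\ell(t)$, then $|g(\hat x)|\le(\Lambda-1)a(t)$.

Indeed, $U(\theta_1t)-U(t)\ge\theta_1^\alpha\ln(1/\theta_1)\,\ell(t)\ge(c_0+1)\ell(t)$, and $8a(\theta_1t)\le16a(t)/\theta_1$.

*Fact 3:* If $x_n=U(t)$ and $\tilde x_n\le\frac38\ell(t)$, then $\phi(x)+g(\hat x)<-a(t)$.

Indeed, $U(t)-U(2t)\ge2^{-\alpha}(\ln2)\,\ell(t)\ge\frac38\ell(t)$. So $\psi(\hat x_n)\ge8a(2t)\ge2a(t)$, while $|\phi|+K\le\eta a(t)$.

### B. Semiglobal Stabilization at a Fixed Observer Gain

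**Theorem 1.** Let $\chi$ have real negative roots, let $\rho$ be given, and let $g$ be the feedback above. There is $\epsilon^*>0$, depending only on $\chi$ and $\rho$, with the following property.

For every $\epsilon\le\epsilon^*$ and $R\ge2$, there are $M,\gamma^*,\bar\nu^*>0$ such that, whenever $\underline\gamma\ge\gamma^*$, $\bar\nu\le\bar\nu^*$ and $\phi\in\mathcal F_\rho$, every solution of (1), (5), (6) with

$$u=\operatorname{sat}_Mg(\hat x),\qquad \|x(0)\|\le R,\qquad \|\hat x(0)\|\le R$$

is bounded and satisfies

$$\|x\|_a+\|\tilde x\|_a\le c\,\bar\nu/\epsilon^{n-1}.\tag{14}$$

The constant $c$ is independent of $R$ and of the bank. In particular, the loop covers radius $R$.

*Proof:* After choosing the parameters, we show that $|x_n|$ stays below $U$ until time $t_1$. We then show that the error remains small and that the state converges.

*Step 1: parameters.* Define $t_0<t_1$ by $U(t_0)=2R$, and put

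$$M=(\Lambda-1)a(t_0),\qquad \delta=\min\{4^{-n}/c_2,\ \tfrac38\ell(t_1)\}.$$

While $|x_n|\le2R$ and $\bar\nu\le1$, we have $|y(t)|\le cR(1+t)^{n-1}$. By (10), we can choose $\gamma^*$ and $\bar\nu^*$ so that, as long as $|x_n|\le2R$,

$$\|r\|\le\ell/8\ \text{ on }[\theta_2t_0,t_1],\qquad \|r\|\le\delta/2\ \text{ on }[t_1,\infty).\tag{15}$$

The second term of (10) then also tends to zero as $t\to\infty$. No finite escape can occur while $x_n$ is bounded.

*Step 2: the envelope.* On $[0,t_0]$, as long as $|x_n|\le2R$, we have $|w|\le\Lambda a(t_0)$. So $x_n$ changes by at most $\Lambda\ell(t_0)\le2\Lambda\alpha R<R$. Hence $|x_n|<2R\le U$ on $(0,t_0]$.

Suppose that $|x_n|\le U$ up to some $t\in[t_0,t_1]$. Lemma 2, integration by parts and Fact 1 give

$$|\hat x_n(t)|\le U(t)+\int_0^tk(t,s)a(s)\,ds+\frac{\ell(t)}8\le U(t)+(c_0+1)\ell(t).$$

By Fact 2, the control is unsaturated at time $t$. Thus, as long as $|x_n|\le U$,

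$$|w(s)|\le\Lambda a(s),\qquad 0<s\le t_1.\tag{16}$$

Assume now that $T\in(t_0,t_1]$ is the first time at which $|x_n|=U$. The two signs are treated identically, so let $x_n(T)=U(T)$.

For $s\in[\theta_2T,T]$, we have $\ell(s)\le2\ell(T)$. By (8), (15), (16) and Fact 1,

$$x_n(s)\ge U(T)-2\Lambda\ell(T)\ln\frac1{\theta_2},\qquad |\tilde x_n(s)|\le2(c_0\Lambda+1)\ell(T).$$

Therefore $\hat x_n(s)\ge U(T)-\ell(T)/\alpha_0\ge0$. It follows that $u\le K$, and hence $w\le\eta a$, on $[\theta_2T,T]$.

Since $k\ge0$, this one-sided bound can be used in (8). Splitting the integral at $\theta_2T$ gives

$$\tilde x_n(T)\le\Big(c_0\Lambda\theta_2+c_0\eta+\frac18\Big)\ell(T)=\frac38\ell(T).$$

Fact 3 yields $\dot x_n(T)<-a(T)=\dot U(T)$, which is impossible at a first contact. So $|x_n|<U$ and (16) hold on all of $(0,t_1]$.

*Step 3: the error after $t_1$.* For $t\ge t_1$, suppose that $|x_n|\le3$ and $\|\tilde x\|\le\delta$ on $[t_1,t)$. Fact 2, applied with the value $t_1$, shows that the control is unsaturated there and that $|w|\le\Lambda a(t_1)$.

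Together with (16) and Fact 1, this gives $(s/t)^n|w(s)|\le\Lambda a(t_1)$ for all $s<t$. By (8), (9) and (15),

$$\|\tilde x(t)\|\le\frac{c_0\Lambda a(t_1)}{c_1}\,\epsilon+\frac\delta2<\delta,$$

provided $\epsilon\le\epsilon^*$. This choice of $\epsilon^*$ does not involve $R$.

Fact 3, applied with the value $t_1$, prevents $|x_n|$ from reaching $3$. Both bounds therefore hold for all $t\ge t_1$.

*Step 4: convergence.* If $|x_n|\ge3/2$, then $\hat x_n$ has the same sign and $|\hat x_n|\ge5/4$. Hence

$$\operatorname{sgn}(x_n)\,w\le-K/4+\rho(3)<0.$$

So eventually $|x_n|\le3/2$ and $|\hat x_n|\le2$. From then on $u=-Kd(\hat x)$, and

$$\dot d=-Kd+\phi+\dot\sigma+K\big(d(x)-d(\hat x)\big).$$

Lemma 3(i) gives

$$\|d\|_a\le\frac{c_2}K\min\{1,\|x\|_a\}+c_2\|\tilde x\|_a\le2\cdot4^{-n}.$$

Thus Lemma 3(ii) applies. Since $c_2c_3/K\le1/2$, we get $\|x\|_a\le2c_2c_3\|\tilde x\|_a$, and so $\|w\|_a\le c\|\tilde x\|_a$. Lemma 1 now gives

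$$\|\tilde x\|_a\le c\,\epsilon\|\tilde x\|_a+c_0\bar\nu/\epsilon^{n-1}.$$

Reducing $\epsilon^*$, again independently of $R$, proves (14).

Finally, each $\hat x^i$ is the state of a Hurwitz system with bounded input. The weights are bounded because $P$ and $y-C\hat x$ are bounded and $E$ decays exponentially. ∎

*Remark 1:* The same proof with $\tilde x=0$ shows that $\operatorname{sat}_Mg(x)$ is a stabilizing state feedback on the ball. Also, $\bar\nu^*$ is uniform over all $\underline\gamma\ge\gamma^*$. In contrast, the noise bound in [9] has a constant in its denominator that grows with $\gamma$.

### C. Optimality Under Measurement Noise

A causal controller is any nonanticipative map from $y$ to a locally integrable input $u$. It may be nonlinear, time-varying and infinite-dimensional, and it may know $\phi$.

**Theorem 2.** Let $\rho(s)=1+s^p$ with $p>n/(n-1)$, and put $\alpha=1/(p-1)$.

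(a) Let $\phi=|x_n|^{p-1}x_n\in\mathcal F_\rho$, and suppose that

$$\bar\nu\ge\frac{2\alpha^{n-1}}{(n-2)!\,(n-1-\alpha)}\,R^{\,n-(n-1)p}.$$

Then no causal controller prevents finite escape for all $\|x(0)\|\le R$ and all admissible noises.

(b) If $p\ge p_0:=1+1/\alpha_0$, then $g$ can be chosen so that Theorem 1 holds with

$$\bar\nu^*=c\min\{\epsilon^{n-1},\ R^{\,n-(n-1)p}\}$$

and with $\gamma^*$ polynomial in $R$.

(c) If $Bu$ is added to each observer in (5), then the conclusion of (b) holds for every $p>n/(n-1)$.

*Proof:* (a) Suppose that such a controller exists. Let $(x^+,u)$ be its noise-free solution from $RB$. Let $x^-$ be the response to the same input from $-RB$, with maximal interval $[0,t^*)$.

The half-difference $z=(x_n^+-x_n^-)/2$ satisfies $z(0)=R$ and $\dot z\ge z^p$. The inequality holds because the integral of $p|s|^{p-1}$ over an interval of given length is least when the interval is centered at zero. Hence

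$$t^*\le\alpha R^{1-p},\qquad z(s)\le\Big(\frac{\alpha}{t^*-s}\Big)^\alpha .$$

Since $\alpha<n-1$, for $t<t^*$ we have

$$|x_1^+(t)-x_1^-(t)|\le\frac{2\alpha^\alpha}{(n-2)!}\int_0^{t^*}(t^*-s)^{n-2-\alpha}ds\le\bar\nu .$$

With the noise $\nu=x_1^+-x_1^-$ on $[0,t^*)$, the two measurements coincide. So $x^-$ is a closed-loop solution, and it escapes at $t^*$.

(b) In place of the envelope constructed in Lemma 4, take

$$U=3(t_1/t)^\alpha,\qquad \ell=\alpha U,\qquad a=\frac{\alpha U^p}{3^{p-1}t_1}.$$

Conditions (E1)–(E3) hold for small $t_1$, and $t_0=t_1(3/(2R))^{p-1}$.

The function $t^{n-1}\ell(t)$ is increasing, and its value at $\theta_2t_0$ is $cR^{n-(n-1)p}$. By (10), condition (15) therefore holds with the stated $\bar\nu^*$ and with $\gamma^*=c_\epsilon R^{1+(4n-2)(p-1)}$.

(c) Add $Bu$ to the equation of $\xi$ in the proof of Lemma 1. That lemma then holds with $\phi(x)$ in place of $w$, and with $|y|+|u|$ in place of $|y|$.

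Keep $U,\ell,a,t_0$ as in (b). Now set $\eta=1/(12c_0n)$, and take $t_1$ so small that (E3) holds. Keep $\psi(s)=Ks$ on $[0,2]$, set $\psi(5U(t)/6)=2a(t)$ for $t\le t_1$, and interpolate on $[2,5/2]$. Take $M=2a(t_0)$. Let $U_*$ and $a_*$ denote $U$ and $a$ evaluated at $\max\{t,t_0\}$.

While $|x_n|\le U_*$ and $t\le t_1$, we have $|w|\le3a(t_0)$. So no contact with $U_*$ occurs before $t_0/(6n)$. Since $1+\alpha<n$, we also have $(s/t)^na_*(s)\le a_*(t)$, and hence

$$\|\tilde x\|\le c_0\eta\,t\,a_*+\|r\|\le U_*/12+\|r\|.$$

A noise threshold of the stated order and a polynomial $\gamma^*$ ensure that $\|r\|\le U_*/12$ on $[t_0/(6n),t_1]$, and that $\|r\|\le\delta/2$ afterwards.

At a first contact, say $x_n=U_*$, we would have $\hat x_n\ge5U_*/6$. This gives $w\le-2a_*+\eta a_*<-a_*$, which is impossible.

For $t\ge t_1$, as long as $|x_n|\le3$, Lemma 1 gives $\|\tilde x\|\le c_0a(t_1)\epsilon/c_1+\delta/2\le\delta$ for small $\epsilon$. Since $M\ge3K$, Step 4 applies unchanged, and its first inequality keeps $|x_n|\le3$. ∎

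*Remark 2:* In cases (b) and (c), fix $\epsilon$ and let $\bar\nu\to0$. The bank then handles a radius of order $\bar\nu^{-1/((n-1)p-n)}$ with ultimate error $O(\bar\nu)$. By (a), no redesign of the observer or controller, including those of [3]–[6], can improve this radius by more than a constant factor.

## V. Comparison with the Single Observer

This section concerns the unmodified bank (5)–(6), and $\nu=0$ throughout. The first bounds hold for every static feedback, including feedbacks tailored to $R$, $\epsilon$ and the bank. They rest on the fact that $u=g(\hat x)$ does not affect the divergence of the closed-loop vector field.

**Lemma 5.** Let $\phi$ be $C^1$, and let a loop with $u=g(\hat x)$ cover radius $R$. Let $Y\in\mathbb R^n$ be a linear function of $(x_1,\dots,x_{n-1},\hat x)$ with smooth time-varying coefficients. Assume that:

- the map $(x,\hat x)\mapsto Z=(x,Y)$ is invertible for all $t$ and preserves volume at $t=0$;
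- $\dot Y$ depends only on $(t,x)$.

If $x(0)$ and $\hat x(0)$ are independent and uniform on the ball of radius $R$, then

$$R^{4n}\exp\Big(2\,\mathbb E\int_0^t\frac{\partial\phi}{\partial x_n}\,ds\Big)\le c\prod_{i=1}^{2n}\mathbb E\,Z_i(t)^2.\tag{17}$$

*Proof:* In the coordinates $Z$, the estimate $\hat x$ does not depend on $x_n$. So the divergence of the vector field is $\partial\phi/\partial x_n$. Liouville's formula applies. For Lipschitz $g$, it follows by mollifying $g$, since the solutions are uniformly bounded on compact time intervals.

The differential entropy of $Z(t)$ is therefore $2n\ln R+\mathbb E\int_0^t\partial\phi/\partial x_n\,ds$, plus a constant depending only on $n$. By subadditivity and the Gaussian maximum-entropy bound, it is at most $\frac12\sum_i\ln(2\pi e\,\mathbb EZ_i^2)$. ∎

### A. Example 1: Two Cubic Plants

**Theorem 3.** Let $R\ge1$.

(a) For $\phi=x_n^3$, if the single HGO with some static feedback covers radius $R$, then $R^2\le c/\epsilon$.

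(b) For $\phi=\|x\|^2x_n$, if an MHGO of any size with some static feedback covers radius $R$, then

$$R^2\le c\Big(\frac1\epsilon+\ln(1+\bar\gamma)\Big).$$

(c) For $\phi=\|x\|^2x_n$ and $\epsilon\le1/3$, the single HGO with a suitable bounded static feedback covers radius $R$ whenever $R^2\epsilon\ln(1/\epsilon)$ is below a positive constant depending only on $\chi$.

*Proof:* (a) We may assume that $R^2\ge1/\epsilon$. Take $Y=e^{-Ft}(x-Bx_n-\hat x)$, so that $\dot Y=e^{-Ft}AB\,x_n$. Scaling by $D$ gives $\|e^{-Ft}AB\|\le c/\epsilon$ for $t\le\epsilon$.

Put $J(t)=\mathbb E\int_0^tx_n^2\,ds$. By Cauchy–Schwarz, on $[0,\epsilon]$ each coordinate of $Z$ other than $x_n$ has second moment at most $c(R^2+J/\epsilon)\le cR^2(1+J)$. Thus (17) gives

$$R^{4n}e^{6J}\le c\,\dot J\,\big(R^2(1+J)\big)^{2n-1}.$$

It follows that $\dot Je^{-J}\ge R^2/c$. Integration over $[0,\epsilon]$ yields $\epsilon R^2\le c$.

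(b) Take $Y=(I+\Pi W)e^{-Ft}\hat x$. By (7) and $(I+\Pi W)Q=\Pi$,

$$\dot Y=\big[(I+\Pi W)e^{-Ft}H+\Pi e^{F^Tt}C^T\big]x_1 .$$

On $[0,2]$, the bracket has norm at most $\Xi=(1+\bar\gamma)e^{c/\epsilon}$.

Put $J(t)=\mathbb E\int_0^t\|x\|^2ds$. Then $\mathbb Ex_i^2\le\dot J$ and $\mathbb EY_i^2\le cR^2\Xi^2(1+J)$. Since $\partial\phi/\partial x_n\ge\|x\|^2$, inequality (17) implies

$$\dot Je^{-J/n}\ge\frac1{c\,\Xi^2}.$$

Integration over $[1,2]$ gives $J(1)\le c+2n\ln\Xi$.

On the other hand, $x_1(0)^2\le x_1(t)^2+\int_0^1(x_1^2+x_2^2)\,ds$ for every $t\in[0,1]$. Averaging over $t$ and taking expectations gives $R^2/(n+2)\le2J(1)$. The claim follows.

(c) Choose a row $K_0$ and a constant $b\ge1$ with $\|e^{(A-BK_0)t}\|\le be^{-t/b}$. Use the feedback $-\phi(\hat x)-K_0\hat x$, saturated at its maximum modulus on the ball of radius $4bR$. Let $t_*=(n/c_1)\epsilon\ln(1/\epsilon)$.

While $\|x\|\le3bR$, we have $|w|\le cR^3$. The smallness assumption then gives $\|x\|\le2R$ on $[0,2t_*]$. By (4), $\|\tilde x\|\le c\epsilon R^3\le R$ for $t\ge t_*$.

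From time $t_*$ on, the control is therefore unsaturated, and $|w+K_0x|\le cR^2\|\tilde x\|$. Substituting this in $\dot{\tilde x}=F\tilde x+Bw$ and using Gronwall's inequality gives

$$\|\tilde x(t)\|\le c\epsilon R^3e^{-c_1(t-t_*)/(2\epsilon)}+c\epsilon R .$$

For $t\ge2t_*$, this is at most $c\epsilon R$. Hence $\|x\|\le2bR+c\epsilon R^3<3bR$, so the estimates hold for all time.

Finally, $\|x\|_a\le cR^2\|\tilde x\|_a$ and $\|\tilde x\|_a\le c\epsilon R^2\|\tilde x\|_a$. Both quantities are therefore zero. ∎

*Remark 3:* For $\phi=x_n^3$, Theorems 1 and 3(a) show that the bank enlarges the radius by an arbitrarily large factor at the same $\epsilon$. For $\phi=\|x\|^2x_n$ and small $\epsilon$, the factor is at most $c\sqrt{\ln(1/\epsilon)}$ as long as $\bar\gamma\le e^{1/\epsilon}$.

### B. Example 2: Partial Compensation of Drag

The positive weights in (13) can also be harmful. When drag removes a large velocity quickly, a single HGO hardly registers that velocity. The bank detects it and retains it in its average. A feedback that compensates the drag then keeps the velocity high for too long.

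**Theorem 4.** Let $n=2$, and let $\chi$ have real negative roots. There is a plant (1) with the following property. For every $\epsilon\in(0,1]$ and $R>0$, there are a bounded Lipschitz feedback $g$ and constants $V,\gamma^*$ such that, for all $\|\hat x(0)\|\le R$:

(a) The state feedback makes the origin asymptotically stable. Both it and the single HGO bring every $x(0)$ in the strip $|x_1|\le1$ to the origin.

(b) No MHGO with $\underline\gamma\ge\gamma^*$ brings any $x(0)$ with $|x_1(0)|\le1$ and $x_2(0)\ge2V$ to the origin.

*Proof:* By (11), there is $\theta\in[1/2,1)$, depending only on $\chi$, such that $k(t,\theta t)\ge1/2$ for $t\le\epsilon$. Choose

$$\mu=\frac{1+\theta^{-1/4}}2\in(1,2),\qquad b\in(\mu^{-3},1),\qquad l=3+\frac1{1-b}.$$

Let $S$ be the odd function with $S(s)=\max\{0,\min\{s,2l-s\}\}$ for $s\ge0$. Let $b_0$ bound $|\hat x_2|$ in (3) over all inputs $|y|\le l$ and all $\|\hat x(0)\|\le R$. Define

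$$\phi=-S(x_1)-x_2-x_2^3,\qquad g(x)=b\,\min\{(x_2-b_0)_+,\ 2V\}^3 .$$

(a) Consider either $u=0$ or $u=g(x)$, with $|x_1(0)|\le1$. During an initial interval on which $|x_2|\ge2$, we have $\frac{d}{dt}|x_2|\le-(1-b)|x_2|^3$. So $x_1$ moves by at most $1/(2(1-b))$ during that interval.

The state thus enters the disc $\|x\|<l$. In that disc, $\frac d{dt}\|x\|^2\le-2x_2^2$. LaSalle's principle gives asymptotic stability and convergence, and $|x_1|\le l$ throughout.

Along the solution with $u=0$, the single HGO therefore has $\hat x_2\le b_0$, so $g(\hat x)=0$. By uniqueness, this is also the HGO closed-loop solution.

(b) Since $u\ge0$, the set $\{x_1\ge2l,\ x_2\ge0\}$ is forward invariant. It suffices to show that the state reaches it.

Put $t_0=1/(32V^2)$ and $X(t)=V\min\{1,t_0/t\}^{1/4}$. For large $V$, we have $X(\epsilon)=V^{1/2}(32\epsilon)^{-1/4}$. Take $V$ so large that $\epsilon X(\epsilon)>2l+1$ and

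$$b(\mu s-1-b_0)^3>s^3+s+l\qquad\text{for all }s\ge X(\epsilon).\tag{18}$$

For large $V$, also $\dot x_2>-16V^3$ whenever $V\le x_2\le2V$. Hence $x_2>V$ on $[0,2t_0]$.

By (10), choose $\gamma^*$ so that $\|r(t)\|\le1$ for $t\ge t_0$, as long as $|y|\le2l$. This choice does not depend on $x_2(0)$.

Suppose that $x_2$ first meets $X$ at a time $T\le\epsilon$, before $x_1$ reaches $2l$. Then $T>2t_0$, so $\theta T\ge t_0$. Thus $x_2\ge\theta^{-1/4}X(T)$ on $[0,\theta T]$, and $x_2\ge X(T)$ on $[\theta T,T]$.

The first interval carries at least half of the weight in (13), so $\hat x_2(T)\ge\mu X(T)-1$. By (18), $\dot x_2(T)>0>\dot X(T)$, which contradicts first contact.

Therefore $x_2>X(\epsilon)$ until either $x_1=2l$ or $t=\epsilon$. Since $\epsilon X(\epsilon)>2l+1$, the state reaches the invariant set. ∎

*Remark 4:* The hypothesis in [9] that $x(0)$ lies in the convex hull of the points $\hat x^i(0)$ does not prevent this failure. If that hull contains a ball of radius $R'$, then $\underline\gamma\ge\gamma R'^2$. So part (b) applies to every sufficiently wide bank.

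## VI. Conclusions

The region of attraction claim of [9] holds in a strong form for some plants and fails for others. When the growth of the nonlinearity is confined to the last state, a large adaptation gain gives semiglobal stabilization at a fixed observer gain. For sufficiently fast power growth, the resulting noise tolerance has the best order among all causal controllers. When the negative damping grows with the whole state, as in $\|x\|^2x_n$, static feedback needs an effective adaptation gain that is at least exponential in $R^2$. With drag compensation, the bank can lose initial states that a single observer retains.

Two questions remain open. The exponent $p_0$ produced by our proof is large, and we do not know whether the unmodified bank with static feedback attains the optimal noise order for $n/(n-1)<p<p_0$. We also do not know whether any growth of $\bar\gamma$ makes the plant of Theorem 3(b) semiglobally stabilizable by static feedback at fixed $\epsilon$.
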